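# Class Imbalance Determines the Data Separability of Deep Random Batch-normalized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The skip-connection and batch-normalization (BN) are known to slow the decay of the ratio of the between-class distance to the within-class distance in a random ReLU network. We ask what this ratio converges to when BN uses the actual statistics of the batch, and we answer the question for high-dimensional two-class Gaussian mixtures. In a large balanced batch the ratio tends to zero. In a large imbalanced batch whose minority class is at least as spread out as its majority class, it tends to an explicit positive constant. This constant depends only on the class proportions, so an untrained network can raise the ratio from zero. We also locate the transition between the two behaviors. For classes of unequal spread in a batch of size $N$, the labels are forgotten completely unless the more spread class is outnumbered by about $\sqrt{(10\pi-12)N}$ examples or more, and the limit jumps at this threshold. The skip-connection changes neither the limit nor the threshold. It replaces the depth by its logarithm.

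**Keywords:** Deep learning, ResNet, Batch-normalization, Signal propagation, Class imbalance

## 1. Introduction

Very deep networks are commonly built from skip-connections (He et al., 2016) and BN (Ioffe and Szegedy, 2015). Furusho and Ikeda (2019) explained their benefit through the ratio of the between-class distance to the within-class distance: random ReLU layers degrade this ratio, and both components slow the degradation. Their calculation averages the statistics of BN over the weights, which makes the subtracted mean zero. The composition of the batch then plays no role. The mean that BN actually subtracts lies closer to the majority class, so it treats the two classes differently.

The mean-field theory of Yang et al. (2019) keeps the batch statistics. It has a symmetric fixed point at which the batch is a regular simplex and carries no class information. They proved global convergence for the linear activation and local stability for the ReLU. They observed two-block fixed points for rapidly growing activations, and for the ReLU they assumed convergence to the simplex on the basis of simulations. Finite-width versions were obtained for linear networks (Daneshmand et al., 2021) and under an ergodicity assumption (Joudaki et al., 2023). Joudaki and Hofmann (2024) proved global convergence for networks that process each example separately. Nachum et al. (2024) observed that recentering followed by the ReLU can eject one example from the batch. They supported this with a simplified model and a stability result, both without the rescaling step. None of these works determines the limit of the class distances under full BN with the ReLU.

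In this work, we determine that limit for two-class Gaussian mixtures. For large batches the analysis covers every mean separation and every pair of class spreads. The distance ratio converges either to zero or to a constant $R_*(\delta)$ that depends only on the imbalance $\delta$. For finite batches we find the sharp imbalance at which class information starts to survive. In particular, convergence to the simplex can fail for the ReLU even when the class proportions are within $O(N^{-1/2})$ of one half.

## 2. Preliminaries

### 2.1. Problem settings

A batch has $N$ examples, of which $n_+\ge2$ have label $+1$ and $n_-\ge2$ have label $-1$. We write

$$p=n_+/N,\qquad q=1-p,\qquad \delta=q-p,\qquad \nu=1/N.$$

The inputs $x(n)\in\mathbb R^D$ are independent, with law $\mathcal N(\mu_\pm,\Sigma_\pm)$ according to the label. The operator norms of $\Sigma_\pm$ are bounded independently of $D$, and

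$$\operatorname{tr}\Sigma_\pm=D\sigma_\pm^2,\qquad \|\mu_+-\mu_-\|^2=D\Delta^2 .$$

The numbers $\sigma_\pm>0$ and $\Delta\ge0$ are fixed. We assume throughout that $\Delta>0$ or $\sigma_+\ne\sigma_-$.

### 2.2. Neural networks

Let $h^0=x$ and $\phi=\max\{0,\cdot\}$. We consider two networks of width $D$.

**MLP with BN** ($\chi=0$):
$$h^{l+1}=\phi\big(\mathrm{BN}(W^{l,1}h^l)\big).$$

**ResNet with BN** ($\chi=1$):
$$h^{l+1}=h^l+W^{l,2}\phi\big(\mathrm{BN}(W^{l,1}h^l)\big).$$

In each unit, BN subtracts the empirical mean of the batch and divides by the empirical standard deviation, with $0/0=0$. The weights are independent, with $W^{l,1}_{ij}\sim\mathcal N(0,2/D)$ and $W^{l,2}_{ij}\sim\mathcal N(0,1/D)$. Every statement applies to both networks unless we distinguish them.

### 2.3. Distance ratio

Let $m_\pm^l$ and $S_\pm^l$ be the sample mean and the unbiased sample covariance of $h^l$ in each class. The distance ratio is

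$$\hat R_l=\frac{\|m_+^l-m_-^l\|}{\sqrt{\operatorname{tr}S_+^l}+\sqrt{\operatorname{tr}S_-^l}} .$$

It is a lower bound on the directional ratio in Eq. 15 of Furusho and Ikeda (2019). When $D\gg N$, every labeling of a generic batch is linearly separable, whereas $\hat R_l$ still measures how strongly the geometry reflects the labels.

### 2.4. Signal propagation

Let $K^l$ be the Gram matrix of the batch-centered features, divided by $D$. Let $P$ be the orthogonal projection of $\mathbb R^N$ onto $\mathbf 1^\perp$. Let $P_\pm$ project onto the vectors that are supported on one class and sum to zero. Let $v$ equal $q$ on class $+1$ and $-p$ on class $-1$. A centered Gram matrix that is invariant under permutations within the classes has the form

$$K(a,b,s)=aP_++bP_-+s\,vv^T .$$

Here $a$ and $b$ are the class variances and $s$ is the squared distance between the class means, all per coordinate. Its distance ratio is $R=\sqrt s/(\sqrt a+\sqrt b)$. The regular simplex is $P=K(1,1,\nu/(pq))$, for which $NR^2=1/(1-\delta^2)$.

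One block acts through the map

$$T(K)=\mathbb E\left[\frac{P\phi(u)\phi(u)^TP}{\nu\|u\|^2}\right],\qquad u\sim\mathcal N(0,K).$$

Since $T$ commutes with permutations, $T(K(X))=K(F(X))$ for a map $F=(F_a,F_b,F_s)$ of $X=(a,b,s)$. We define

$$X_0=\Big(\sigma_+^2,\ \sigma_-^2,\ \Delta^2+\nu\sigma_+^2/p+\nu\sigma_-^2/q\Big),\qquad X_{l+1}=\chi X_l+F(X_l), \tag{1}$$

and denote the distance ratio of $X_l=(a_l,b_l,s_l)$ by $R_l$. The map $F$ extends smoothly to $\nu=0$ (Lemma 10). We call Eq. 1 with $\nu=0$ the *large-batch limit*.

## 3. Main results

### 3.1. Limit of the distance ratio

We first relate Eq. 1 to the random network. All proofs are given in the appendices.

**Theorem 1** *Fix $n_+$ and $n_-$, and let $D\to\infty$. Then $K^l\to K(X_l)$ in probability for each $l$. Suppose also that $a_l/b_l$ and $s_l/b_l$ are bounded away from $0$ and $\infty$. Then there is $c>0$, independent of $D$, such that $\max_{l\le L}|\hat R_l-R_l|\to0$ in probability, where $L=D^c$ for the ResNet and $L=c\log D$ for the MLP.*

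Let $Z$ and $\xi$ be independent standard Gaussian variables, and put

$$M(u)=\mathbb E|u+\xi|,\qquad w(u)=\operatorname{Var}|u+\xi|=1+u^2-M(u)^2 .$$

For $0<\delta<1$, we define $R_*(\delta)$ as the unique solution $t>0$ of

$$\mathbb E\left[\frac{Z^2+\delta^2M(tZ)^2/t^2-1-w(tZ)}{1+t^2Z^2}\right]=0. \tag{2}$$

By Lemma 12, this solution exists, increases with $\delta$, and satisfies $R_*(\delta)\sim\delta\sqrt{2/(\pi-2)}$ as $\delta\to0$.

**Theorem 2** *Consider the large-batch limit with $\delta\ge0$. The sequence $\sqrt{a_l/b_l}$ moves monotonically toward $q/p$ and never crosses it.*

1. *If $\delta>0$ and $a_l\ge b_l$ for some $l$, in particular if $\delta>0$ and $\sigma_+\ge\sigma_-$, then*
$$\sqrt{a_L/b_L}\to q/p,\qquad R_L\to R_*(\delta)\qquad(L\to\infty).$$
2. *In every other case, $a_L/b_L\to1$ and $R_L\to0$.*

*For each $\delta>0$, both alternatives occur among the mixtures with $\sigma_+<\sigma_-$.*

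**Remark 3** *In the first case the limit does not depend on $\Delta$, $\sigma_+$ or $\sigma_-$. The untrained network therefore improves the ratio whenever $\Delta/(\sigma_++\sigma_-)<R_*(\delta)$, even when the class means coincide. The cause is a feedback loop. Recentering places the minority class farther from the kink of the ReLU, so that class retains more of its variance. The ReLU then converts the difference of variances into a difference of means. This last effect of rectifiers was studied by Zarka et al. (2021).*

Furusho and Ikeda (2019) argued that training benefits when the co-activation of a unit by two examples depends on their classes. The next result shows when this dependence survives at infinite depth.

**Corollary 4** *In the first case of Theorem 2, the probability that a unit is active on two given examples converges to*

$$\frac14\pm\frac1{2\pi}\arcsin\frac{R_*(\delta)^2}{1+R_*(\delta)^2},$$

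*with the plus sign for equal labels and the minus sign for different labels. In the second case it converges to $1/4$ for every pair.*

### 3.2. Balanced batches and the role of the skip-connection

Let $\kappa=(\pi-2)/(2\pi-2)\approx0.267$.

**Theorem 5** *In the large-batch limit with $\delta=0$, the ratio decays as in Table 1.*

Table 1: Behavior of $R_L^2$ in a balanced batch as $L\to\infty$.

| Model | $\sigma_+=\sigma_-$ | $\sigma_+\ne\sigma_-$ |
|---|---|---|
| MLP with BN | $(1-\kappa)^{L+o(L)}$ | $(1+o(1))/(2\kappa L)$ |
| ResNet with BN | $L^{-\kappa+o(1)}$ | $(1+o(1))/(2\kappa\log L)$ |

**Remark 6** *The $l$th residual block has relative weight of order $1/l$, as found by Furusho and Ikeda (2019) and De and Smith (2020). The skip-connection thus delays the loss of separability in a balanced batch, but it does not prevent it.*

### 3.3. Finite batches

We now let the depth tend to infinity before the batch size. The first result says that the limit in Theorem 2 is unchanged and is seen in networks of finite width.

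**Theorem 7** *Let $\sigma_+\ge\sigma_-$, and let $N\to\infty$ with $(n_--n_+)/N\to\delta_0\in(0,1)$. Then $\lim_LR_L$ exists for all large $N$, and it tends to $R_*(\delta_0)$. Moreover, for every $\epsilon>0$ and every sufficiently large $N$, there are $L_0$ and $c>0$ such that the ResNet with BN satisfies*

$$\Pr\Big[\,|\hat R_L-R_*(\delta_0)|<\epsilon\ \text{ for all }L_0\le L\le D^c\Big]\to1\qquad(D\to\infty).$$

The second result gives the imbalance that is needed to preserve any class information.

**Theorem 8** *Let $\sigma_+>\sigma_-$, and let $N\to\infty$ with $(n_--n_+)/\sqrt N\to d\in\mathbb R$. Put*

$$d_c=\sqrt{10\pi-12}\approx4.41 .$$

1. *If $d<d_c$, then for all large $N$ the batch converges to the regular simplex: $K(X_L)/b_L\to P$ as $L\to\infty$.*
2. *If $d>d_c$, then both $\liminf_L NR_L^2$ and $\limsup_L NR_L^2$ tend to*
$$1+\frac{\big(d+\sqrt{d^2-d_c^2}\big)^2}{2\pi-4}.$$

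**Remark 9** *The transition is discontinuous. At $d_c$, the limit of $NR_L^2$ jumps from $1$ to $(6\pi-8)/(\pi-2)\approx9.5$. A linear stability analysis cannot detect it, because the simplex is locally stable on both sides. Indeed, Lemma 13 gives the eigenvalues $1-\kappa+o(1)$ and $1-(\kappa+2+o(1))/N$ there, in agreement with Theorem 3.7 of Yang et al. (2019).*

## 4. Conclusion

For high-dimensional two-class Gaussian mixtures, the separability that a deep random BN network retains is governed by the composition of the batch. Balanced batches lose it. Imbalanced batches approach the value $R_*(\delta)$ as soon as the minority class is at least as spread out as the majority class. The transition occurs at a difference of $\sqrt{(10\pi-12)N}$ examples, and the skip-connection only sets the time scale.

These results concern initialization, and the width is large compared with the batch size. Finite width perturbs the symmetry within each class. We make no claim beyond the depths covered by Theorem 1, where outliers such as those of Nachum et al. (2024) may appear. The case of more than two classes and the effect on training remain open.

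## Appendix A. Proof of the recurrence relation (Theorem 1)

### A.1. Formula for one block

For standard Gaussian variables with correlation $c$, the expected product of the absolute values is

$$k(c)=\frac2\pi\big(\sqrt{1-c^2}+c\arcsin c\big).$$

This is a form of the arc-cosine kernel (Cho and Saul, 2009). Under $\mathcal N(0,K(a,b,s))$, the coordinates in the two classes have variances

$$\alpha=(1-\nu/p)a+q^2s,\qquad \beta=(1-\nu/q)b+p^2s .$$

Their correlations within and between the classes are

$$c_+=1-a/\alpha,\qquad c_-=1-b/\beta,\qquad c_0=-pqs/\sqrt{\alpha\beta}. \tag{3}$$

Write $2\phi(u)=u+|u|$. The cross terms vanish under $u\mapsto-u$, so $4\,\mathbb E[P\phi(u)\phi(u)^TP]=K(G_a,G_b,G_s)$ with

$$\begin{aligned}
G_a&=a+\alpha(1-k(c_+)),\qquad G_b=b+\beta(1-k(c_-)),\\
G_s&=s+\alpha k(c_+)+\beta k(c_-)-2\sqrt{\alpha\beta}\,k(c_0)+\tfrac\nu p(G_a-a)+\tfrac\nu q(G_b-b).
\end{aligned} \tag{4}$$

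The same decomposition shows that $G(X)\ge X$ in each coordinate and that $1/4\le\nu\operatorname{tr}T(K)\le1/2$.

We treat the denominator of $T$ by the Laplace method of Yang et al. (2019), which uses $1/V=\int_0^\infty e^{-\lambda V}d\lambda$. On $\mathbf 1^\perp$, the eigenvalues of $K(X)$ are $a$, $b$ and $Npqs$, with multiplicities $n_+-1$, $n_--1$ and $1$. Therefore

$$F(X)=\frac14\int_0^\infty\omega(\lambda)\,G(a_\lambda,b_\lambda,s_\lambda)\,d\lambda, \tag{5}$$

where

$$a_\lambda=\frac a{1+2\lambda\nu a},\qquad b_\lambda=\frac b{1+2\lambda\nu b},\qquad s_\lambda=\frac s{1+2\lambda pqs},$$

$$\omega(\lambda)=(1+2\lambda pqs)^{-\frac12}(1+2\lambda\nu a)^{-\frac{p-\nu}{2\nu}}(1+2\lambda\nu b)^{-\frac{q-\nu}{2\nu}} .$$

At $\nu=0$, the product of the last two factors is read as $e^{-\lambda(pa+qb)}$.

**Lemma 10** *Let $(a,b,s,p)$ range over a compact subset of $(0,\infty)^2\times[0,\infty)\times(0,1)$. There is $\nu_0>0$ such that $F$ is $C^4$ in $(a,b,s,p,\nu)$ for $0\le\nu\le\nu_0$, up to the boundary.*

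**Proof** By homogeneity, $G(a_\lambda,b_\lambda,s_\lambda)=a_\lambda G(1,b_\lambda/a_\lambda,s_\lambda/a_\lambda)$. The ratio $b_\lambda/a_\lambda$ lies between $b/a$ and $1$, and $s_\lambda/a_\lambda$ lies between $s/a$ and $\nu/(pq)$. For small $\nu$, the arguments of $G$ thus stay in a compact set on which the variances are positive and the correlations avoid $\pm1$. The map $G$ is smooth there.

We also have $\nu^{-1}\log(1+2\lambda\nu a)=\int_0^{2\lambda a}(1+\nu x)^{-1}dx$. Hence every derivative of the integrand of order at most four is bounded by $\omega(\lambda)$ times a fixed polynomial in $\lambda$. For $\nu\le\nu_0\le\min(p,q)/2$,

$$\omega(\lambda)\le(1+2\lambda\nu_0a)^{-p/(4\nu_0)} .$$

Dominated convergence applies when $\nu_0$ is small. ∎

The map $F$ is invariant under scaling of $X$. In the coordinates $z=(a/b,s/b)$, Eq. 1 becomes exactly

$$z_{l+1}=(1-\eta_l)z_l+\eta_l\Psi(z_l),\qquad \Psi=\Big(\frac{F_a}{F_b},\frac{F_s}{F_b}\Big),\qquad \eta_l=\frac{F_b}{\chi b_l+F_b}. \tag{6}$$

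For the MLP, $\eta_l=1$. For the ResNet, suppose that $z_l$ stays in a compact subset of $(0,\infty)\times[0,\infty)$. Then $F_b$ is bounded above and below, so $\eta_l\asymp1/l$. If $z_l$ converges, then $\eta_l\sim1/l$. In all these cases $\sum_l\eta_l=\infty$. Below, a prime on a state variable denotes its value at the next layer.

### A.2. Finite width

Let $H$ be the $D\times N$ matrix of centered features at layer $l$. Given $H$, the rows of $W^{l,1}H$ are independent with law $\mathcal N(0,2K^l)$. Let $A$ be the $D\times N$ matrix of centered activations. Its rows are independent, have squared norm at most $N$, and have second-moment matrix $T(K^l)$.

The next centered feature matrix is $A$ for the MLP and $H+W^{l,2}A$ for the ResNet. Given $H$ and $A$, each entry of $H^TW^{l,2}A/D$ is centered with variance at most $N\|K^l\|/D$. Each entry of $(W^{l,2}A)^TW^{l,2}A/D-A^TA/D$ is centered with variance at most $2N^2/D$. Thus

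$$K^{l+1}=\chi K^l+T(K^l)+\Xi_l,\qquad \mathbb E\big[\|\Xi_l\|^2\mid H\big]\le C(1+\|K^l\|)/D,$$

with constants depending on $N$. Put $e_l=\|K^l-K(X_l)\|$. The assumptions on the data give $\mathbb EK^0=K(X_0)$ and $\mathbb Ee_0^2=O(1/D)$.

The map $T$ integrates a bounded function against a Gaussian density, so it is smooth on the matrices that are positive definite on $\mathbf 1^\perp$. Every $K(X_l)$ is such a matrix. The first claim follows by induction on $l$.

For the second claim, put $j_l=1+\chi l$. The trace bound and the hypothesis place $K(X_l)/j_l$ in a compact set of such matrices. Since $T$ is scale invariant, there is $c'>0$ such that $e_l\le c'$ implies

$$e_{l+1}\le(1+C/j_l)e_l+\|\Xi_l\| .$$

Iterate this bound up to time $L$, or up to the first time that $e_l>c'$ if that is earlier. The expected maximum of $e_l$ over this period is at most $C(L+1)^{C}D^{-1/2}$ for the ResNet and $C^{L+1}D^{-1/2}$ for the MLP. Markov's inequality proves the claim for small $c$. ∎

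## Appendix B. Proof of the limit (Theorem 2 and Corollary 4)

### B.1. The large-batch map

Throughout this appendix, $\nu=0$. Put

$$t_+=q\sqrt{s/a},\qquad t_-=p\sqrt{s/b},\qquad t^2=\frac{pqs}{pa+qb},\qquad \Gamma=\frac14\mathbb E\frac1{pa+qb+pqsZ^2}.$$

Let $\mathbb E_t$ denote the expectation when $Z$ has density proportional to $e^{-z^2/2}/(1+t^2z^2)$.

The Gaussian coordinates in Eq. 3 can be written as $\sqrt a(t_+Z+\xi_i)$ and $\sqrt b(-t_-Z+\xi_j)$, with independent noises. Conditioning on $Z$ gives $G_a=a\,\mathbb E[1+w(t_+Z)]$, and likewise for $G_b$ and $G_s$. For any function $U$ of polynomial growth,

$$(1+2\lambda pqs)^{-1/2}\,\mathbb E\,U(\sqrt{s_\lambda}Z)=\mathbb E\big[e^{-\lambda pqsZ^2}U(\sqrt sZ)\big].$$

Integrating over $\lambda$ in Eq. 5, we obtain

$$\begin{aligned}
F_a&=\Gamma a\,\mathbb E_t[1+w(t_+Z)],\qquad F_b=\Gamma b\,\mathbb E_t[1+w(t_-Z)],\\
F_s&=\Gamma\,\mathbb E_t\Big[sZ^2+\big(\sqrt a\,M(t_+Z)-\sqrt b\,M(t_-Z)\big)^2\Big].
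\end{aligned} \tag{7}$$

In particular, since $M(0)^2=2/\pi$,

$$\Psi(z_1,0)=\Big(z_1,\ \frac{(\sqrt{z_1}-1)^2}{\pi-1}\Big). \tag{8}$$

On the line $\sqrt{a/b}=q/p$ we have $t_+=t_-=t=R$. By Eq. 7 this line is invariant, and $\Psi$ acts on it by $t^2\mapsto\Theta(t^2)$, where

$$\Theta(t^2)=\frac{\mathbb E_t[t^2Z^2+\delta^2M(tZ)^2]}{\mathbb E_t[1+w(tZ)]}.$$

**Lemma 11** *The functions $M$ and $w$ are even, and $w\le1$. For $u>0$, we have $0<uw'(u)<2$, and $(u^2+\delta^2M^2)/(1+w)$ is increasing.*

**Proof** Evenness is clear, and $M(u)\ge|u|$ gives $w\le1$. Let $Y=u+\xi$. Then $M'=\mathbb E\operatorname{sign}Y$, so

$$w'=2(u-MM')=2\operatorname{Cov}(|Y|,\operatorname{sign}Y).$$

This is positive because $\mathbb E[\operatorname{sign}Y\mid|Y|]=\tanh(u|Y|)$ increases with $|Y|$.

Comparing a square with its inscribed disc gives $M'^2=\Pr[|\xi|\le u]^2\ge1-e^{-u^2/2}$. The Cauchy–Schwarz inequality now gives

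$$uw'\le2ue^{-u^2/4}\le2\sqrt{2/e}<2 .$$

It follows that $u^2/(1+w)$ is increasing. Finally, $M=uM'+M''$, so the derivative of $M^2/(1+w)$ has the sign of

$$M'(2+u^2)-uM=2M'-uM'' .$$

This is positive because $M'$ is positive and concave on $(0,\infty)$ and $M'(0)=0$. ∎

**Lemma 12** *For $\delta>0$, Eq. 2 has a unique positive solution $R_*(\delta)$. It increases with $\delta$, and $R_*(\delta)\sim\delta\sqrt{2/(\pi-2)}$ as $\delta\to0$. Put $R_*(0)=0$ and $\theta_*=R_*(\delta)^2$. Then*

$$|\Theta(\theta)-\theta_*|<|\theta-\theta_*|\qquad\text{for all }\theta\ge0,\ \theta\ne\theta_*,$$

*and $0\le\Theta'(\theta_*)<1$ when $\delta>0$.*

**Proof** Under $\mathbb E_t$, the law of $|Z|$ decreases with $t$ in the likelihood-ratio order. The law of $|tZ|$ has density proportional to $e^{-u^2/(2t^2)}/(1+u^2)$, so it increases with $t$ in that order. Consider

$$f(t)=\mathbb E_tZ^2+\delta^2\,\mathbb E_t\big[M(tZ)^2/t^2\big]-1-\mathbb E_tw(tZ).$$

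The first term has derivative $-\operatorname{Cov}_t\big(Z^2,\,2tZ^2/(1+t^2Z^2)\big)<0$. The second term is nonincreasing, because $M(tz)/t=\mathbb E|z+\xi/t|$ decreases with $t$ and increases with $|z|$. The last term is nonincreasing by Lemma 11. Thus $f'<0$.

As $t\to\infty$, we have $\mathbb E_tZ^2=O(1/t)$, and $M(tZ)^2/t^2\le Z^2+t^{-2}$. Hence $f$ is eventually negative. If $\delta>0$, then $f(0+)=\infty$, so $f$ has a unique zero, which increases with $\delta$. If $\delta=0$, then $f<0$ everywhere. The zero therefore tends to $0$ with $\delta$, and Eq. 2 gives $\delta^2/R_*^2\to w(0)/M(0)^2=(\pi-2)/2$.

Next, $\Theta(t^2)$ is the mean of the increasing function of Lemma 11 under the density proportional to $e^{-u^2/(2t^2)}(1+w(u))/(1+u^2)$ on $u>0$. So $\Theta$ is nondecreasing. Moreover,

$$\Theta(t^2)-t^2=\frac{t^2f(t)}{\mathbb E_t[1+w(tZ)]},\qquad \Theta(0)=\frac{\delta^2}{\pi-1}.$$

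The remaining claims follow from these facts and $f'<0$. ∎

### B.2. Global convergence

By Eq. 8 and our assumption on the mixture, $s_l>0$ for $l\ge1$. If $s_0=0$, the first block leaves $a/b$ unchanged. We may therefore assume $s_0>0$. Put $\rho=\frac12\log(a/b)$ and $\rho_*=\log(q/p)$, so that $\log(t_+/t_-)=\rho_*-\rho$.

**Step 1: monotonicity.** Hold $t$ and $\Gamma$ at their current values, and define

$$J(x)=\tfrac12\log\big(\chi+\Gamma\,\mathbb E_t[1+w(e^xZ)]\big).$$

Eq. 7 gives

$$\rho'-\rho=J(\log t_+)-J(\log t_-), \tag{9}$$

and Lemma 11 gives $0<dJ/dx<1$. Thus $\rho'$ lies strictly between $\rho$ and $\rho_*$, unless all three are equal. Hence $\rho_l$ converges monotonically to some $\rho_\infty$.

**Step 2: boundedness.** We have $F_a\ge\Gamma a$ and $F_b\ge\Gamma b$. Since $M(u)^2\le1+u^2$ and $a+b\le s/t^2$, we also have $F_s\le\Gamma s(2\mathbb E_tZ^2+t^{-2})$. Therefore

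$$t'^2\le\max\{t^2,\ 2t^2\mathbb E_tZ^2+1\}.$$

The right side equals $t^2$ for large $t$ and is bounded for bounded $t$. So $t_l$ is bounded, $z_l$ stays in a compact set, and $\sum\eta_l=\infty$.

**Step 3: the case $\rho_\infty\ne\rho_*$.** Put $\theta_l=p^2s_l/b_l$, the value of $t_-^2$ at layer $l$, and fix $\epsilon>0$. We have $\eta\le2\Gamma/(\chi+2\Gamma)$, so

$$\frac{dJ}{dx}\ge\frac\eta4\,\mathbb E_t\big[e^xZ\,w'(e^xZ)\big].$$

By Eq. 9 and compactness, $|\rho_{l+1}-\rho_l|\ge c_\epsilon\eta_l$ whenever $\theta_l\ge\epsilon$. Consequently,

$$\sum_l\eta_l\,\mathbf 1[\theta_l\ge\epsilon]<\infty .$$

It follows that $\theta_l<\epsilon$ infinitely often. Since $|\theta_{l+1}-\theta_l|\le C\eta_l$, each passage from above $2\epsilon$ to below $\epsilon$ contributes at least $\epsilon/C$ to the sum. Hence $\theta_l\le2\epsilon$ eventually, and $\theta_l\to0$.

If $\rho_\infty\ne0$, Eqs. 6 and 8 would then give $\theta_{l+1}-\theta_l\ge c\eta_l$ for large $l$, which is impossible. Thus $\rho_\infty=0$ and $R_l\to0$.

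**Step 4: the case $\rho_\infty=\rho_*$.** By uniform continuity,

$$\theta_{l+1}=(1-\eta_l)\theta_l+\eta_l\big(\Theta(\theta_l)+o(1)\big).$$

Fix $\epsilon>0$, and let $l$ be large. By Lemma 12 and compactness, $|\theta_l-\theta_*|$ decreases by at least $c_\epsilon\eta_l$ if it is at least $\epsilon$. Otherwise its next value is at most $2\epsilon$. Since $\sum\eta_l=\infty$, we get $\theta_l\to\theta_*$, and hence $R_l\to R_*(\delta)$.

**Step 5: the alternatives.** We have shown that $\rho_\infty\in\{0,\rho_*\}$. If $\delta>0$ and some $\rho_l\ge0$, Step 1 gives $\rho_\infty>0$, so Step 4 applies. If $\delta>0$ and every $\rho_l<0$, Step 3 applies. If $\delta=0$, Step 4 applies with $R_*(0)=0$. The last sentence of Theorem 2 is proved in Appendix C.2. ∎

**Proof of Corollary 4** The rescaling in BN does not change signs. Two centered Gaussian variables with correlation $c$ are both positive with probability $1/4+\arcsin(c)/(2\pi)$. At $\nu=0$, Eq. 3 reads $c_\pm=t_\pm^2/(1+t_\pm^2)$ and $c_0=-\sqrt{c_+c_-}$. By Theorem 2, $t_+$ and $t_-$ both tend to $R_*(\delta)$ in the first case and to $0$ in the second. ∎

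## Appendix C. Proof of the dynamics near the simplex (Table 1)

### C.1. Expansion

We use the coordinates

$$r=\frac ab-1,\qquad \zeta=\frac sb-\frac\nu{pq},$$

in which the simplex is the origin. Put $(g_1,g_2)=\Psi(z)-z$, so that $r'=r+\eta g_1$ and $\zeta'=\zeta+\eta g_2$. Let $\gamma=1/(2\pi-4)$. Then $\kappa\gamma=1/(4\pi-4)$.

**Lemma 13** *For small $r$, $\zeta$ and $\nu$, uniformly for $p$ in a compact subset of $(0,1)$,*

$$\begin{aligned}
g_1&=\kappa\zeta(\delta-p^2r)-\nu r\Big(\frac{\kappa q}p+\frac{2(1+r)}{1+pr}\Big)+O\big(\nu^2|r|+(|\zeta|+\nu)|\zeta|\big),\\
g_2&=-\kappa(\zeta-\gamma r^2)+O\big(|r|^3+(|\zeta|+\nu)(|r|+|\zeta|)\big).
\end{aligned}$$

*If $\delta=\nu=0$, the first remainder is $O(|r|\zeta^2)$.*

**Proof** Take $b=1$ and $a=1+r$, and put $w_0=1-2/\pi$. Then $\kappa=w_0/(1+w_0)$. The correlations in Eq. 3 are $O(s+\nu)$, and $k(c)=2/\pi+O(c^2)$. Hence

$$G_a=(1+w_0)a+w_0(q^2s-\nu a/p)+O((s+\nu)^2).$$

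To first order in $(s,\nu)$, we have $a_\lambda=a(1-2\lambda\nu a)$ and $s_\lambda=s$. At $s=\nu=0$, the probability density proportional to $\omega$ is exponential with mean $1/(1+pr)$. The zeroth-order term of $G_a$ does not depend on $\lambda$, so corrections to this density do not contribute at first order. With $\Omega=\frac{1+w_0}4\int\omega$, we obtain

$$\begin{aligned}
F_a/\Omega&=a+\kappa\Big(q^2s-\frac{\nu a}p\Big)-\frac{2\nu a^2}{1+pr}+O((s+\nu)^2),\\
F_b/\Omega&=1+\kappa\Big(p^2s-\frac{\nu}q\Big)-\frac{2\nu}{1+pr}+O((s+\nu)^2).
\end{aligned}$$

Dividing gives

$$g_1=\kappa s(\delta-p^2r)-\frac{\kappa\nu\delta(1+r)}{pq}-\frac{2\nu r(1+r)}{1+pr}+E_1,$$

where $E_1$ is the remainder after the first-order Taylor polynomial in $(s,\nu)$. Substituting $s=\zeta+\nu/(pq)$ and using $p^2+\delta=q^2$ yields the stated main terms.

By Lemma 10, $\partial_rE_1=O((s+\nu)^2)$ and $\partial_sE_1=O(s+\nu)$. By permutation symmetry $T(P)$ is a multiple of $P$, so $g_1=g_2=0$ at $r=\zeta=0$. For $\nu=0$ this follows from Eq. 8. Integrating from the origin, first in $r$ and then in $s$, gives the bound on $E_1$. If $\delta=\nu=0$, symmetry between the classes makes $E_1$ vanish on the whole line $r=0$, which gives the sharper bound.

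Now regard $E_2=g_2+\kappa(\zeta-\gamma r^2)$ as a function of $(r,s,\nu)$. Eq. 8 gives $E_2(r,0,0)=O(|r|^3)$. The mixed derivatives are bounded, so

$$E_2(r,s,\nu)=E_2(0,s,\nu)+O\big(|r|^3+|r|(s+\nu)\big).$$

At $r=\nu=0$, Eq. 4 gives $G_s=s+O(s^2)$, and hence $F_s/F_b=(1-\kappa)s+O(s^2)$. Therefore $\partial_sE_2(0,s,\nu)=O(s+\nu)$. Since $E_2$ vanishes at $r=\zeta=0$, we get $E_2(0,s,\nu)=O((|\zeta|+\nu)|\zeta|)$. ∎

### C.2. Rates

Let $\delta=\nu=0$. By Theorem 2, $(r_l,\zeta_l)\to0$, so $R_l^2\sim\zeta_l/4$. The sum $\sum_{l<L}\eta_l$ equals $L$ for the MLP and is asymptotic to $\log L$ for the ResNet.

If $\sigma_+=\sigma_-$, then $r_l=0$ for all $l$, and $\zeta'=\zeta(1-\eta(\kappa+o(1)))$. This gives the first column of Table 1.

If $\sigma_+\ne\sigma_-$, then $r_l\ne0$ for all $l$ by Step 1. Put $Y=\zeta/r^2$. Lemma 13 gives

$$r'=r\Big(1-\frac{\kappa+o(1)}4\,\eta\zeta\Big),\qquad Y'-\gamma=(1-\kappa\eta)(Y-\gamma)+\eta\cdot o(1+Y).$$

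Since $\sum\eta_l=\infty$, it follows that

$$\zeta_l/r_l^2\to\gamma. \tag{10}$$

Hence $r_{l+1}^{-2}-r_l^{-2}=\eta_l(\kappa\gamma/2+o(1))$. Summing gives $R_L^2\sim\gamma r_L^2/4\sim1/(2\kappa\sum_{l<L}\eta_l)$, which is the second column. ∎

**Both alternatives in Theorem 2.** Let $\nu=0$ and $\delta>0$, and let $\sigma_+$ be slightly smaller than $\sigma_-$. For fixed $\Delta>0$, Step 1 and continuity give $a_1>b_1$, which is the first alternative.

For $\Delta=0$, the orbit starts in the region $-\epsilon\le r<0$, $Y\le2\gamma$. In this region, Lemma 13 gives $r'=r(1+O(\eta|r|))$ and $Y'=Y-\kappa\eta(Y-\gamma)+O(\eta|r|)$. Step 1 gives $r'\ge r$. The region is therefore invariant for small $\epsilon$, and the second alternative holds. ∎

## Appendix D. Proof of the finite-batch results (Theorems 7 and 8)

### D.1. Fixed imbalance

Let $z_*$ be the limit in the first case of Theorem 2, with imbalance $\delta_0$. The line $\rho=\rho_*$ is invariant, so the Jacobian of the large-batch map $\Psi$ at $z_*$ is triangular. One diagonal entry is $1-dJ/dx\in(0,1)$, by Eq. 9 with $\chi=0$. The other is $\Theta'(\theta_*)\in[0,1)$. In a suitable norm, $\Psi$ is therefore a strict contraction on a closed ball around $z_*$.

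By Lemma 10, for large $N$ the finite-batch map is also a strict contraction of this ball into itself, and its fixed point $z_*^N$ tends to $z_*$. By Theorem 2, the large-batch orbit enters the interior of the ball at some layer. By continuity, so does the finite-batch orbit for large $N$.

From that layer on, each step of Eq. 6 stays in the ball and multiplies the distance to $z_*^N$ by at most $1-c\eta_l$. Thus $z_l\to z_*^N$. This limit has positive coordinates, so Theorem 1 gives the statement about $\hat R_L$. ∎

### D.2. The threshold

Here $\delta=(d+o(1))\sqrt\nu$, and $o(1)$ refers to $N\to\infty$. The constants $C$ and the implied constants depend only on $d$. Put

$$x=r/\sqrt\nu,\qquad \varepsilon^2=r^2+\nu,\qquad e=\zeta-\gamma r^2,\qquad Q(x)=\frac{x(x^2-4dx+4d_c^2)}{16(\pi-1)}.$$

Let $x_*$ be the largest real root of $Q$. It equals $0$ if $d<d_c$ and $2(d+\sqrt{d^2-d_c^2})$ if $d>d_c$. In both cases it is a simple root.

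**A trapping region.** Fix $\tau\in(0,1)$ so small that $Q<0$ on $[x_*-2\tau,x_*)$. We choose a small $\mu\le\tau$, then a small $\bar r>0$, and then a large $N$. Consider

$$\mathcal U=\big\{(x_*-2\tau)\sqrt\nu\le r\le\bar r,\ \ |e|\le\mu\varepsilon^2\big\}.$$

On $\mathcal U$ we have $\zeta=O(\varepsilon^2)$ and $\delta=O(\varepsilon)$. Lemma 13 gives $g_2=-\kappa e+O(\varepsilon^3)$ and

$$\begin{aligned}
g_1&=\kappa(\gamma r^2+e)(\delta-r/4)-(\kappa+2)\nu r+O(\varepsilon^4)\\
&=-\nu^{3/2}Q(x)+O\big((\mu+\bar r+o(1))\varepsilon^3\big).
\end{aligned} \tag{11}$$

The second equality uses $16(\pi-1)(\kappa+2)=4(10\pi-12)$, which determines $d_c$.

Since $g_1=O(\varepsilon^3)$, we have

$$e'=(1-\kappa\eta)e+O(\eta\varepsilon^3),\qquad \varepsilon'^2=\varepsilon^2\big(1+O(\eta\varepsilon^2)\big).$$

Therefore $|e'|/\varepsilon'^2\le(1-\kappa\eta)\mu+C\eta\varepsilon\le\mu$, and the constraint on $e$ is preserved.

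Next, $\varepsilon^3=\nu^{3/2}(1+x^2)^{3/2}$. The function $Q(x)/(1+x^2)^{3/2}$ is bounded below by a positive constant on $[x_*+\tau,\infty)$. It is bounded above by a negative constant on $[x_*-2\tau,x_*-\tau]$. By Eq. 11, $x$ decreases by at least $c_\tau\eta\nu$ on the first interval and increases by at least $c_\tau\eta\nu$ on the second.

The steps satisfy $|x'-x|\le C\varepsilon^2\sqrt{1+x^2}$, and $C\varepsilon^2$ is as small as we wish. Thus no step from $[x_*+\tau,\infty)$ ends below $x_*$, and every step from $[x_*-2\tau,x_*+\tau]$ has length at most $\tau$. Hence $\mathcal U$ is invariant. Since $\sum\eta_l=\infty$, every orbit in $\mathcal U$ eventually satisfies

$$|x_l-x_*|\le2\tau . \tag{12}$$

**Entry.** Consider the orbit with $\delta=\nu=0$ and the same mixture. Since $\sigma_+>\sigma_-$, it has $r_l>0$ and $r_l\to0$, and it satisfies Eq. 10. At some layer it therefore has $0<r<\bar r$ and $|e|<\mu r^2$. By Lemma 10, the finite-batch orbit lies in $\mathcal U$ at that layer for all large $N$. So it eventually satisfies Eq. 12.

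**The case $d>d_c$.** For all large $l$,

$$NR_l^2=\frac{1/(pq)+\gamma x_l^2+e_l/\nu}{(1+\sqrt{1+r_l})^2}=1+\frac{\gamma x_*^2}4+O(\tau)+o(1).$$

Letting $N\to\infty$ and then $\tau\to0$ proves the second part of Theorem 8.

**The case $d<d_c$.** Eventually $|r|\le2\tau\sqrt\nu$ and $|\zeta|\le C\nu$. Lemma 13 then gives, for large $N$,

$$\begin{aligned}
|r'|&\le(1-2\eta\nu)|r|+C_1\eta\sqrt\nu\,|\zeta|,\\
|\zeta'|&\le(1-\kappa\eta/2)|\zeta|+C_1\eta\tau\sqrt\nu\,|r|,
\end{aligned}$$

with $C_1$ independent of $\tau$. Put $B=4C_1/\kappa$, and choose $\tau\le1/(BC_1)$ at the outset. The function $\Lambda=|r|+B\sqrt\nu|\zeta|$ satisfies

$$\Lambda'\le\Lambda-\eta\big(\nu|r|+C_1\sqrt\nu|\zeta|\big)\le(1-\eta\nu)\Lambda$$

for large $N$. Hence $(r_l,\zeta_l)\to0$, that is, $K(X_l)/b_l\to P$. ∎
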